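\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}[1]{\mathbb{E}\big[ #1 \big]}
\newcommand{\Tfree}{T_{\text{free}}}
\newcommand{\Tper}{T_{\text{per}}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Throughput Guarantee for Ramp Metering on Acyclic Freeway Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ramp metering policy has to keep a freeway safe without letting the on-ramp queues grow. Pooladsanj, Savla, and Ioannou proposed a vehicle-level policy for acyclic freeway networks with Bernoulli demand, conflict-free release times, and merging at the free flow speed. They proved that the expected queue sizes remain bounded if the load at every on-ramp is below the release rate allocated to it. In this paper, we give a short, self-contained proof of their theorem in the same model. After a transient, the number of vehicles that must still cross an on-ramp satisfies the recursive inequality of a single-server queue, with a floor set by the upstream queues. The theorem follows by induction from upstream to downstream, with no Markov chain theory and no limit theorem. The argument also shows that the total queue size has an exponential moment that is bounded uniformly in time.
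\end{abstract}

\section{Introduction}\label{sec:introduction}
Ramp metering protects the flow on a freeway by holding vehicles at the on-ramps. A basic question about any such policy is how much demand it can serve before the on-ramp queues grow without bound. In this paper, we revisit the answer given by Pooladsanj, Savla, and Ioannou \cite[Theorem~1]{psa-network} for their Dynamic Release Rate policy with rate Allocation (DRRA), and derive it by an elementary argument.

Most ramp metering policies are based on macroscopic flow models; see \cite{overview}. Throughput guarantees under vehicle following safety constraints were obtained in \cite{psa-single} for a single freeway, and in \cite{psa-network} for acyclic networks with merge and diverge junctions. Related stability results are known for slotted rings \cite{gst,storm}. The proof in \cite{psa-network} is the only one we know for the network case. It generates a family of multisets of on-ramps recursively, and uses the square of a maximum over this family as a Lyapunov function. The drift over a long horizon is estimated by tracing unused release times backward through the network. Kolmogorov's strong law, Fatou's lemma, and the Foster--Lyapunov criterion then complete the proof.

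That construction serves to control all the on-ramps at once. In an acyclic network they can be controlled one at a time. During one period of an on-ramp's schedule, either a vehicle crosses its node at every allocated release time, or its own queue is short at some moment. In the first case the node has worked at its full allocated rate. In the second, all but a bounded number of the vehicles that must cross it are waiting upstream, and the upstream queues are already controlled by induction. This gives the single inequality \eqref{eq:lindley}, which becomes a contracting linear recursion on taking exponential moments.

We work in the model of \cite{psa-network}: the network is acyclic, the randomness comes from Bernoulli arrivals and independent route choices, vehicles merge at the free flow speed, and the release times are conflict-free. We show that the total queue size has a uniformly bounded exponential moment whenever each on-ramp's load is below its allocated rate. This holds for every initial condition and all design constants, and so contains \cite[Theorem~1]{psa-network}. We also show that the initial transient ends by a deterministic time, which lets us take expectations from an arbitrary initial condition.

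No result of \cite{psa-network} or \cite{psa-single} is invoked, but three ideas are taken from \cite{psa-network}: counting the vehicles that must cross a node, bounding a queue by the cycle length once its quota is used up, and emptying the mainline by means of a large time gap. The queueing ideas are classical. Inequality \eqref{eq:lindley} is a variant of Lindley's recursion \cite{lindley}, and we treat it by the exponential drift calculation of Hajek \cite{hajek}. Passing exponential bounds from node to node is familiar from Yaron and Sidi \cite{yaron} and Chang \cite{chang}.

Section~\ref{sec:formulation} recalls the model, Section~\ref{sec:results} states the policy and the theorem, and Section~\ref{sec:conclusion} concludes. The proof is given in the two appendices.

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, and $[k]=\{1,\ldots,k\}$.

\section{Problem Formulation}\label{sec:formulation}
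This section restates the parts of the model of \cite{psa-network} that are needed below.

\subsection{Network Topology}
The network is a finite directed acyclic graph. Its edges are on-ramps, off-ramps, and single-lane freeway segments; the segments form the \emph{mainline}. Two or more segments may join at a \emph{merge node}. There are $m$ on-ramps, and on-ramp $i$ enters the mainline at a node of its own, called node $i$. By acyclicity, we can number the on-ramps so that $j<i$ whenever node $j$ is upstream of node $i$.

A \emph{route} is a directed path from an on-ramp to an off-ramp. A vehicle waits in a first-come first-served point queue until it is released, follows its route, and disappears on reaching its off-ramp. It \emph{crosses} node $i$ when it reaches that node on the mainline, or when it is released from on-ramp $i$.

\subsection{Vehicle-Level Rules}
All vehicles have length $L$. A released vehicle joins the mainline at once, at the free flow speed $V_f$. Let vehicle $e$ have speed $v_e$, and let $y_e$ be its gap to its leading vehicle, whose speed is $v_l$. The gap is \emph{safe} if
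\begin{equation*}
 y_e\ \geq\ S_e:=hv_e+S_0+\frac{v_e^2-v_l^2}{2|a_{\min}|},
\end{equation*}
where $h,S_0>0$ and $a_{\min}<0$ are constants. Thus, at the speed $V_f$, a gap is safe if and only if the two front bumpers are at least $\tau:=h+(S_0+L)/V_f$ seconds apart.

A vehicle near a merge node also computes predictions $\hat y_e$ and $\hat S_e$ of its gap and safety distance at the moment of merging. A vehicle cruising at $V_f$ is predicted to continue at $V_f$. The following rules are assumed:
\begin{itemize}
\item[(VC1)] A vehicle cruising at $V_f$ keeps this speed as long as $y_e\geq S_e$ and, near a merge node, $\hat y_e\geq\hat S_e$.
\item[(VC2)] There is a constant $\Tfree$ such that, from any state and in the absence of releases, all mainline vehicles move at the constant speed $V_f$ once $\Tfree$ seconds have passed.
\end{itemize}
We fix a constant $D$ larger than the time needed to travel any path of the mainline at the speed $V_f$.

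\subsection{Demand Model}
For $n\in\N$, \emph{step} $n$ is the time interval $((n-1)\tau,n\tau]$. In each step, one vehicle arrives at on-ramp $j$ with probability $\lambda_j$, and none arrives otherwise. The vehicle takes route $p$ with probability $R_{jp}$. All arrivals and route choices are independent. The \emph{load} at on-ramp $i$ is
\begin{equation*}
 \rho_i=\sum_{j\in[m]}\ \sum_{p\,:\,i\in p}\lambda_jR_{jp},
\end{equation*}
the mean number of arrivals per step whose route contains node $i$.

As in \cite{psa-network,psa-single}, the demand is the only random element of the model. The initial condition specifies finitely many vehicles, queued or on the mainline, with their states and routes. Together with the demand in steps $1,\ldots,n$, it determines the evolution up to time $n\tau$.

\subsection{Slots and Performance Metric}
\emph{Slots} are points that move along the segments at the speed $V_f$, spaced $V_f\tau$ apart. Following \cite{psa-network}, there is a slot at both ends of every segment at the end of every step. Hence a vehicle released at the end of a step occupies a slot for as long as it moves at $V_f$. The total number of slots is denoted by $r$.

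Let $Q_i(n)$ be the queue size at on-ramp $i$ at time $n\tau$, after the events of step $n$. The network is \emph{under-saturated} if $\limsup_{n\to\infty}\E{Q_i(n)}<\infty$ for all $i\in[m]$. A queue gains at most one vehicle per step, so it makes no difference whether this is required at the ends of steps or at all times.

\section{Main Result}\label{sec:results}
\subsection{The DRRA Policy}
The policy monitors the mainline through the nonnegative quantity $X_f=X_{f_1}+X_{f_2}$. Here $X_{f_1}(t)$ is the norm of the vector that lists
\begin{equation*}
 \big(\min\{y_e-S_e,0\},\ v_e-V_f,\ \dot v_e\big)
\end{equation*}
for all mainline vehicles $e$ at time $t$. The term $X_{f_2}(t)$ is the sum of $|\hat y_e-\hat S_e|$ over the vehicles that predicted $\hat y_e<\hat S_e$ during $[t-\Tper,t]$, where $\Tper$ is the update period below, and $X_{f_2}(0)=0$.

\begin{definition}[DRRA policy \cite{psa-network}]\label{def:drra}
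Time is divided into cycles of $T\in\N$ steps. An on-ramp's \emph{quota} for a cycle is its queue size when the cycle starts. On-ramp $i$ has a period $b_i\in\N$ and a set $I_i\subseteq[b_i]$ of size $a_i\in\N$; the steps in $I_i+b_i\N_0$ are \emph{allocated} to it. The allocation must be \emph{conflict-free}: vehicles that are released at the ends of allocated steps and then move at $V_f$ never reach a merge node together. On-ramp $i$ releases its first vehicle at time $t$ exactly when:
\begin{itemize}
\item[(M1)] $t$ is the end of a step allocated to it;
\item[(M2)] it has released fewer vehicles than its quota in the current cycle;
\item[(M3)] the gaps ahead of and behind the released vehicle would be safe;
\item[(M4)] its previous release, if any, was at least $g(t)$ seconds ago.
\end{itemize}
The time gap $g$ depends on design constants $\Tper,\gamma_1,\gamma_2,\theta^\circ>0$ and $\beta>1$. Initially $g=0$ and $\theta=\theta^\circ$. At each \emph{update time} $t=\Tper,2\Tper,\ldots$, if
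\begin{equation}\label{eq:test}
 X_f(t)\leq\max\{X_f(t-\Tper)-\gamma_1,\,0\},
\end{equation}
then $g$ is replaced by $\max\{g-\gamma_2,0\}$. Otherwise $\theta$ is multiplied by $\beta$ and then added to $g$; we call this a \emph{raise}.
\end{definition}

\subsection{A Sufficient Condition}
\begin{theorem}\label{thm:main}
Consider the acyclic network of Section~\ref{sec:formulation} under the DRRA policy. Let the initial condition, the cycle length, the design constants, and the conflict-free allocation be arbitrary. If $\rho_i<a_i/b_i$ for every $i\in[m]$, then there is $z>1$ such that
\begin{equation}\label{eq:main}
 \sup_{n\in\N_0}\E{z^{Q_1(n)+\cdots+Q_m(n)}}<\infty .
\end{equation}
In particular, the network is under-saturated.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
The last sentence of the theorem is \cite[Theorem~1]{psa-network}. By Markov's inequality, \eqref{eq:main} also shows that the probability of finding more than $x$ queued vehicles is $O(z^{-x})$, uniformly in time.
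\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
We derived the throughput guarantee of the DRRA policy on acyclic networks, together with an exponential moment bound, from one inequality and an induction over the on-ramps. The induction requires an upstream-to-downstream order. It therefore does not settle the conjecture in \cite{psa-network} that the guarantee extends to general cyclic networks.

\begin{thebibliography}{10}

\bibitem{psa-network}
M.~Pooladsanj, K.~Savla, and P.~A. Ioannou, ``Throughput of freeway networks under ramp metering subject to vehicle safety constraints,'' {\em arXiv preprint arXiv:2303.06569}, 2023.

\bibitem{overview}
M.~Papageorgiou and A.~Kotsialos, ``Freeway ramp metering: An overview,'' {\em IEEE Transactions on Intelligent Transportation Systems}, vol.~3, no.~4, pp.~271--281, 2002.

\bibitem{psa-single}
M.~Pooladsanj, K.~Savla, and P.~A. Ioannou, ``Ramp metering to maximize freeway throughput under vehicle safety constraints,'' {\em arXiv preprint arXiv:2207.02360}, 2022.

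\bibitem{gst}
L.~Georgiadis, W.~Szpankowski, and L.~Tassiulas, ``A scheduling policy with maximal stability region for ring networks with spatial reuse,'' {\em Queueing Systems}, vol.~19, pp.~131--148, 1995.

\bibitem{storm}
J.~Storm, W.~Kager, M.~Mandjes, and S.~Borst, ``Stability of a stochastic ring network,'' {\em arXiv preprint arXiv:2206.07006}, 2022.

\bibitem{lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' {\em Proceedings of the Cambridge Philosophical Society}, vol.~48, no.~2, pp.~277--289, 1952.

\bibitem{hajek}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' {\em Advances in Applied Probability}, vol.~14, no.~3, pp.~502--525, 1982.

\bibitem{yaron}
O.~Yaron and M.~Sidi, ``Performance and stability of communication networks via robust exponential bounds,'' {\em IEEE/ACM Transactions on Networking}, vol.~1, no.~3, pp.~372--385, 1993.

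\bibitem{chang}
C.-S. Chang, ``Stability, queue length, and delay of deterministic and stochastic queueing networks,'' {\em IEEE Transactions on Automatic Control}, vol.~39, no.~5, pp.~913--931, 1994.

\bibitem{diestel}
R.~Diestel, {\em Graph Theory}, 5th~ed. Springer, 2017.

\end{thebibliography}

\appendices
\section{Performance Analysis Tool: Alignment}\label{app:tool}
Call the mainline \emph{aligned} if every vehicle on it was released by the policy and has moved at $V_f$ ever since. An empty mainline is aligned.

On an aligned mainline every vehicle occupies a slot. Two vehicles could come to share a slot only through a release, which (M3) forbids, or at a merge node, which conflict-freeness forbids. Distinct slots along a route are at least $\tau$ seconds apart. Hence all actual and predicted gaps are safe, and (VC1) keeps every vehicle at $V_f$. For the same reason, a release into an empty slot is safe. Thus, if the mainline is aligned at time $t'$, then:
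\begin{itemize}
\item[(A1)] it stays aligned, holds at most $r$ vehicles, and $X_f(t)=0$ for all $t\geq t'+\Tper$;
\item[(A2)] at any time $n\tau\geq t'$, condition (M3) holds at on-ramp $i$ unless a mainline vehicle crosses node $i$ at that time.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
The proof rests on two claims, which are verified after the main argument. The first is that there is a deterministic $n_0\in\N$ such that, whatever the demand,
\begin{equation}\label{eq:settled}
 \text{the mainline is aligned and $g=0$ from time $n_0\tau$ on.}
\end{equation}

To state the second, let $N_i(n)$ be the number of vehicles, queued or on the mainline after step $n$, that have yet to cross node $i$ on their route. Let $A_i(n)$ be the number of vehicles that arrive in steps $n+1,\ldots,n+b_i$ with node $i$ on their route. Put $U_i=Q_1+\cdots+Q_i$, with $U_0=0$, and $C_i=mb_i+r+T$. The claim is that, for $n\geq n_0$,
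\begin{equation}\label{eq:lindley}
\begin{aligned}
 N_i(n+b_i)\leq\max\{&N_i(n)+A_i(n)-a_i,\\
 &U_{i-1}(n)+C_i\}.
\end{aligned}
\end{equation}

We show by induction on $i$ that $\sup_n\E{z^{U_i(n)}}<\infty$ for some $z>1$, and hence for all smaller $z>1$. This is trivial for $i=0$. Assume it for $i-1$.

The variable $A_i(n)$ is bounded, has mean $b_i\rho_i$, and is independent of $N_i(n)$. Its law does not depend on $n$. The function $z\mapsto\E{z^{A_i(n)-a_i}}$ equals $1$ at $z=1$, where its derivative is $b_i\rho_i-a_i<0$. We can therefore fix $z>1$ so close to $1$ that
\begin{align*}
 q&:=\E{z^{A_i(n)-a_i}}<1,\\
 B&:=\sup_n\E{z^{U_{i-1}(n)+C_i}}<\infty .
\end{align*}
Let $u(n)=\E{z^{N_i(n)}}$, which is finite because $N_i(n)\leq N_i(0)+mn$. Since $z^{\max\{x,y\}}\leq z^x+z^y$, inequality \eqref{eq:lindley} gives
\begin{equation*}
 u(n+b_i)\leq q\,u(n)+B,\qquad n\geq n_0 .
\end{equation*}
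So $u$ never exceeds the larger of $B/(1-q)$ and $\max_{n<n_0+b_i}u(n)$. Finally, $Q_i\leq N_i$, and therefore
\begin{equation*}
 (\sqrt z\,)^{U_i(n)}\leq z^{U_{i-1}(n)}+z^{N_i(n)} .
\end{equation*}
The right side has bounded expectation, which completes the induction. The case $i=m$ is \eqref{eq:main}, and under-saturation follows from $x\leq z^x/\ln z$.

\subsection*{\underline{Proof of \eqref{eq:settled}}}
Fix any sequence of arrivals and route choices. We first show that the mainline becomes aligned.

Suppose that there are finitely many raises. By \eqref{eq:test}, $X_f$ vanishes at some update time $t'$ and at all later ones. So at time $t'$ all mainline vehicles cruise at $V_f$ with safe gaps, and no unsafe merge is predicted afterwards. Later vehicles enter at $V_f$, with safe gaps by (M3). While all speeds equal $V_f$, gaps are constant and predictions are exact, so (VC1) keeps all speeds at $V_f$. By time $t'+D$, the vehicles that were on the mainline at $t'$ have left, and the mainline is aligned.

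Suppose instead that there are infinitely many raises, and let $W=(m+1)(\Tfree+D)$. The $k$-th raise leaves $g\geq\theta^\circ\beta^k$, and in the next $W$ seconds $g$ falls by at most $\gamma_2W/\Tper$. For large $k$, we thus have $g>W$ throughout these $W$ seconds. By (M4), each of the $m$ on-ramps releases at most once in this interval. Split the interval into $m+1$ half-open parts of length $\Tfree+D$. One part contains no release. By (VC2), the mainline is empty at the end of that part, and hence aligned.

In both cases, (A1) shows that \eqref{eq:test} eventually holds at every update, so $g$ falls to $0$.

It remains to bound the time this takes. Call a demand history of $n$ steps \emph{settled} if $n\tau\geq\Tper$, the mainline is aligned at time $n\tau-\Tper$, and $g(n\tau)=0$. After such a history, (A1) shows that the mainline stays aligned and $g$ stays $0$, so every extension is settled. The unsettled histories therefore form a tree, rooted at the empty history. It is finitely branching, because the demand in one step has finitely many possible values. We have just shown that it has no infinite branch. By K\"onig's lemma \cite[Lemma~8.1.2]{diestel}, a finitely branching rooted tree with no infinite branch is finite. Any $n_0$ greater than its height satisfies \eqref{eq:settled}.

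\subsection*{\underline{Proof of \eqref{eq:lindley}}}
Exactly $a_i$ of the steps $n+1,\ldots,n+b_i$ are allocated to on-ramp $i$. If a vehicle crosses node $i$ in each of them, then $N_i(n+b_i)\leq N_i(n)+A_i(n)-a_i$.

Otherwise, no vehicle crosses node $i$ in one of them, say step $s$. At time $s\tau$, condition (M1) holds, (M3) holds by (A2), and (M4) holds because $g=0$. An on-ramp with unused quota has a vehicle waiting, so the quota must be used up. Its queue then contains only vehicles that arrived in the current cycle, and so $Q_i(s)\leq T$.

Now sort the vehicles counted in $N_i(n+b_i)$ by where they were after step $n$. At most $mb_i$ had not yet arrived. At most $r$ were on the mainline. At most $U_{i-1}(n)$ were queued at on-ramps $j<i$, and none at on-ramps $j>i$, from which node $i$ cannot be reached. Those queued at on-ramp $i$ were still there after step $s$, so they number at most $T$. Hence $N_i(n+b_i)\leq U_{i-1}(n)+C_i$. This proves \eqref{eq:lindley} and the theorem. \hfill$\square$

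\begin{remark}
The fact that the demand determines the evolution matters only for K\"onig's lemma. The proof also covers vehicle controllers with their own randomness, independent of the demand, provided that $X_f$ has a deterministic upper bound $\bar X>0$, as is used in \cite{psa-network}. The first case in the proof of \eqref{eq:settled} then needs only $\ell=\lceil\bar X/\gamma_1\rceil+\lceil D/\Tper\rceil$ consecutive updates without a raise. The second needs only $k$ raises, where $\theta^\circ\beta^k>W(1+\gamma_2/\Tper)$. One of these occurs within the first $k\ell$ updates, so the mainline is aligned by time $k\ell\Tper+W$. Since $g\leq j\theta^\circ\beta^j$ after $j$ updates, $g$ also vanishes from a deterministic time on.
\end{remark}

\end{document}
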